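\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{question}{Question}
\newtheorem{algo}{Algorithm}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Xs}{X^{\star}}
\newcommand{\ys}{y^{\star}}
\newcommand{\Ss}{S^{\star}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Convergence Proof for an Inexact Projected Gradient Method
for Solving Semidefinite Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the inexact projected gradient method (iPGM) on which Yang, Liang,
Carlone and Toh built the semidefinite programming (SDP) solver STRIDE. Their
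main convergence theorem bounds the objective error, the primal infeasibility
and the dual infeasibility of the last iterate. We prove these bounds, with the
same hypotheses and constants, by taking one inner product per iteration and
summing. The proof needs no lemma, no perturbed SDP and no separate argument
for the dual infeasibility, for which it gives a stronger estimate. The theorem
closes by asserting that step sizes of order $\sqrt{k}$ make all three
quantities $O(1/k)$. We prove this for nonincreasing tolerances and show that
it is false for general ones: step sizes $k^\alpha$ guarantee this rate if and
only if $\alpha\ge1$.
\end{abstract}

\noindent\textbf{Keywords} Semidefinite programming $\cdot$ Inexact projected
gradient method $\cdot$ Last-iterate convergence

\noindent\textbf{Mathematics Subject Classification} 90C22 $\cdot$ 90C25

\section{Introduction}

Let $C$ be a symmetric $n\times n$ matrix, let $b\in\mathbb{R}^m$, and let
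$\cA:\mathbb{S}^n\to\mathbb{R}^m$ be a surjective linear map. We consider the SDP
\begin{equation}\label{P}
\min_{X\in\mathbb{S}^n}\{\ip{C}{X}\mid \cA(X)=b,\ X\succeq0\}\tag{P}
\end{equation}
together with its dual
\begin{equation}\label{D}
\max_{y\in\mathbb{R}^m,\,S\in\mathbb{S}^n}\{\ip{b}{y}\mid \cA^*y+S=C,\ S\succeq0\}.\tag{D}
\end{equation}
As in \cite{YLCT}, both problems are assumed solvable with no duality gap. We
fix optimal solutions $\Xs$ and $(\ys,\Ss)$, so that
\begin{equation}\label{kkt}
\cA(\Xs)=b,\qquad \cA^*\ys+\Ss=C,\qquad \ip{\Xs}{\Ss}=0,\qquad \Xs,\Ss\succeq0.
\end{equation}

\textbf{Inexact Projections for SDP Relaxations.}
Moment relaxations of polynomial optimization problems \cite{Lasserre} produce
instances of \eqref{P} with millions of constraints. To solve them, Yang, Liang,
Carlone and Toh \cite{YLCT} proposed STRIDE, which interleaves rank-one steps
found by local search with an \emph{inexact projected gradient method} (iPGM).
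The global convergence of STRIDE rests on their theorem on iPGM
\cite[Theorem~1]{YLCT}, which is the subject of this paper.\footnote{Statements
and numbering refer to the arXiv version of \cite{YLCT} dated October 27, 2021.
We have not compared it with the journal version.}

Their proof, the only one we know, has three parts. The first establishes a
one-step lemma, applies it at two points, and sums a weighted combination of
the results to bound the objective from above. The second bounds the objective
from below, using a sequence of SDPs with enlarged feasible sets and a
sensitivity lemma of Jiang, Sun and Toh \cite[Lemma~3.4]{JST}. The third returns
to the one-step lemma and inserts the objective bounds at two consecutive
iterations to control the dual infeasibility.

\textbf{Related Analyses.}
Since the objective is linear, iPGM is an inexact proximal point method for
\eqref{P}, or equivalently an augmented Lagrangian method for \eqref{D}
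\cite{Rock76}. For exact steps, the weighted summation with a residual term
retained appears in G\"uler \cite{Guler} and in Beck and Teboulle \cite{BT},
and the tight residual bound is due to Gu and Yang \cite{GuYang}. For inexact
steps, \cite{JST} treats an accelerated method with infeasible iterates, and
Yang and Toh \cite{YangToh} carry out the weighted summation for a Bregman
method. Liu, Liu and Ma \cite{LLM} obtain last-iterate rates for an augmented
Lagrangian method with regularly decreasing tolerances. The last two papers use
error criteria different from the one considered here.

\textbf{Our Contribution.}
We replace the three parts by one computation. The error $X^k-\Xs$ of the
$k$-th iterate is the \emph{average} of the matrices
\[
U^i=iX^i-(i-1)X^{i-1}-\Xs,\qquad i=1,\dots,k.
\]
We pair the $i$-th update equation with $U^i$ and sum. The resulting inequality
contains both the objective error and the dual infeasibility, and one line from
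\eqref{kkt} separates them. The matrices $U^i$ are the auxiliary vectors of
\cite{BT} with the momentum parameter $t_i$ replaced by $i$, and they encode the
same weights as in \cite{YLCT}. The saving comes from evaluating the quadratic
term exactly, which makes the third part unnecessary, and from using
\eqref{kkt} directly, which makes the second part unnecessary.

One assertion in \cite[Theorem~1]{YLCT} has to be corrected. For step sizes
$\sigma_k$, the theorem bounds the dual infeasibility by $O(1/\sqrt{k\sigma_k})$,
and its last sentence infers the rate $O(1/k)$ when $\sigma_k$ is at least of
order $\sqrt{k}$. Substitution gives only $O(k^{-3/4})$, and the assertion is in
fact false without a further hypothesis. A small example indicates why.

\subsection{A Univariate Moment Problem}

Consider the following SDP in the moments $z_0,\dots,z_6$ of one variable:
\begin{equation}\label{ex}
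\min\{z_6\mid X=(z_{i+j})_{i,j=0}^{3}\succeq0,\ \operatorname{tr}X=1,\ z_1=z_5=0\}.
\end{equation}
Its solution is the rank-one matrix $\operatorname{diag}(1,0,0,0)$. The
inequalities $z_5^2\le z_4z_6$ and $z_4^2\le z_2z_6$ give $z_5^4\le z_2z_6^3$.
Hence, if a projection leaves an error $z_5=\varepsilon>0$, the cost is at least
$\varepsilon^{4/3}z_2^{-1/3}$. Informally, a small error then pushes $z_2$ far
from zero, and the resulting long step shows up as dual infeasibility. We are
led to three questions.

\begin{question}\label{q1}
Can all the bounds for iPGM be read from a single summation?
\end{question}
\begin{question}\label{q2}
Does the convergence of STRIDE depend on the incorrect assertion?
\end{question}
\begin{question}\label{q3}
When is the dual infeasibility $O(1/k)$?
\end{question}

Section~\ref{sec:ipgm} answers Question~\ref{q1} and contains the whole of the
short proof. Section~\ref{sec:stride} answers Question~\ref{q2} in the negative.
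Section~\ref{sec:rate} addresses Question~\ref{q3} with two sufficient
conditions and a counterexample based on \eqref{ex}.

\textbf{Notation.}
The space $\mathbb{S}^n$ of symmetric matrices carries the trace inner product
and the Frobenius norm, and $\cA^*$ is the adjoint of $\cA$. Positive
semidefiniteness and definiteness are written $X\succeq0$ and $X\succ0$. We
often use that $\ip{X}{S}\ge0$ for $X,S\succeq0$. Constants hidden in
$O(\cdot)$ and $\Theta(\cdot)$ do not depend on the iteration index.

\section{Convergence of the Inexact Projected Gradient Method}\label{sec:ipgm}

In this section, we recall iPGM and prove its convergence bounds. Each
iteration approximately projects $X^{k-1}-\sigma_kC$ onto the feasible set of
\eqref{P}. Among the optimality conditions of this projection, only the linear
constraint $\cA(X)=b$ may be violated.

\begin{algo}[iPGM \cite{YLCT}]\label{alg}
\leavevmode

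\noindent\textbf{Input:} $X^0\succeq0$, step sizes
$0<\sigma_0\le\sigma_1\le\cdots$, and tolerances $\varepsilon_k\ge0$ with
$E:=\sum_{k\ge1}k\varepsilon_k<\infty$.

\noindent\textbf{For} $k=1,2,\dots$, find $X^k,S^k\succeq0$ and
$y^k\in\mathbb{R}^m$ such that
\begin{equation}\label{step}
\norm{\cA(X^k)-b}\le\varepsilon_k,\qquad
R^k:=\cA^*y^k+S^k-C=\frac{X^k-X^{k-1}}{\sigma_k},\qquad
\ip{X^k}{S^k}=0.
\end{equation}
\end{algo}

Thus $\norm{R^k}$ is the dual infeasibility. The next statement contains all
three bounds of \cite[Theorem~1]{YLCT}.

\begin{theorem}\label{thm:main}
Consider a run of Algorithm~\ref{alg} in which $\norm{y^k}\le M$ for every $k$,
and put
\[
B_k:=\frac{\norm{X^0-\Xs}^2}{2\sigma_0}+2M\sum_{i=1}^k i\varepsilon_i,\qquad
\Gamma:=\frac{\norm{X^0-\Xs}^2}{\sigma_0}+(4M+2\norm{\ys})E .
\]
Then, for every $k\ge1$,
\[
\left\{
\begin{aligned}
&-\norm{\ys}\varepsilon_k\le\ip{C}{X^k-\Xs}\le B_k/k,\\
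&\norm{\cA(X^k)-b}\le\varepsilon_k\le E/k,\\
&\norm{\cA^*y^k+S^k-C}\le\sqrt{\Gamma/(k\sigma_k)}.
\end{aligned}
\right.
\]
The last bound holds in the stronger form
\begin{equation}\label{sum}
\sum_{i=1}^k i\sigma_i\norm{R^i}^2\le\Gamma .
\end{equation}
\end{theorem}

\begin{proof}
The second line is immediate from \eqref{step} and $k\varepsilon_k\le E$.
Put $e^i:=X^i-\Xs$ and
\[
U^i:=ie^i-(i-1)e^{i-1}=\tfrac12(e^i+e^{i-1})+(i-\tfrac12)(e^i-e^{i-1}).
\]
We pair $U^i$ with the three terms of $C=\cA^*y^i+S^i-R^i$. By \eqref{step},
\begin{align*}
\ip{\cA^*y^i}{U^i}&=\ip{y^i}{\cA(U^i)}
  \le M\bigl(i\varepsilon_i+(i-1)\varepsilon_{i-1}\bigr),\\
\ip{S^i}{U^i}&=-\ip{S^i}{(i-1)X^{i-1}+\Xs}\le0,\\
-\ip{R^i}{U^i}&=\frac{\norm{e^{i-1}}^2}{2\sigma_i}-\frac{\norm{e^i}^2}{2\sigma_i}
  -(i-\tfrac12)\sigma_i\norm{R^i}^2 .
\end{align*}
Enlarge the first fraction by replacing $\sigma_i$ with $\sigma_{i-1}$, and add
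the three lines over $i=1,\dots,k$. The fractions telescope and
$\sum_{i\le k}U^i=ke^k$, so
\begin{equation}\label{key}
k\ip{C}{e^k}+\sum_{i=1}^k(i-\tfrac12)\sigma_i\norm{R^i}^2\le B_k .
\end{equation}
This gives the upper bound on $\ip{C}{e^k}$. The lower bound is the standard
consequence of \eqref{kkt}:
\[
\ip{C}{e^k}=\ip{\ys}{\cA(X^k)-b}+\ip{\Ss}{X^k}\ge-\norm{\ys}\varepsilon_k .
\]
The sum in \eqref{key} is therefore at most
$B_k+\norm{\ys}k\varepsilon_k\le\Gamma/2$. Since $i-\frac12\ge i/2$, this proves
\eqref{sum}, and keeping only the term $i=k$ gives the third line.
\end{proof}

Note that $X^0$ need not satisfy the linear constraints, even approximately,
because $U^1=e^1$.

\section{Convergence of STRIDE}\label{sec:stride}

At iteration $k$, STRIDE computes $(\overline X^k,y^k,S^k)$ from $X^{k-1}$ by one
step of Algorithm~\ref{alg}. It then forms a candidate $\widehat X^k$ by
rounding, local search and lifting. For a fixed margin $\delta>0$, the candidate
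is accepted if it is feasible for \eqref{P} and its cost is more than $\delta$
below the costs of $\overline X^k$, of all previously accepted candidates, and of
$X^0$ when $X^0$ is feasible. The next iterate $X^k$ is $\widehat X^k$ upon
acceptance and $\overline X^k$ otherwise.

For completeness we recover \cite[Theorem~2]{YLCT}, by the argument given there.
That theorem assumes $\sigma_k$ to be at least of order $\sqrt k$, but this
assumption plays no role.

\begin{theorem}\label{thm:stride}
In any infinite run of STRIDE with $\{y^k\}$ bounded,
$|\ip{C}{\overline X^k-\Xs}|=O(1/k)$.
\end{theorem}

\begin{proof}
The costs of the accepted candidates drop by more than $\delta$ each time and
are at least $\ip{C}{\Xs}$. Hence no candidate is accepted after some iteration
$k_0$. The later iterates form a run of Algorithm~\ref{alg} started at
$X^{k_0}\succeq0$, with step sizes $\sigma_{k_0+j}$ and tolerances satisfying
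$\sum_j j\varepsilon_{k_0+j}\le E$. Apply Theorem~\ref{thm:main} to this run.
\end{proof}

\section{The Rate of the Dual Infeasibility}\label{sec:rate}

We now turn to the last sentence of \cite[Theorem~1]{YLCT}. It asserts that
\begin{equation}\label{rate}
\max\bigl\{|\ip{C}{X^k-\Xs}|,\ \norm{\cA(X^k)-b},\ \norm{R^k}\bigr\}=O(1/k)
\end{equation}
under the condition written there as $\sigma_k\ge O(\sqrt k)$, that is,
$\sigma_k\ge c\sqrt k$ for some $c>0$. By Theorem~\ref{thm:main}, the first two
entries are always $O(1/k)$, so only $\norm{R^k}$ is in question.

\begin{proposition}\label{prop:pos}
In the setting of Theorem~\ref{thm:main}, the rate \eqref{rate} holds if, for
some $c>0$, either
\begin{enumerate}
\item[(a)] $\sigma_k\ge ck$ for all $k$, or
\item[(b)] $\sigma_k\ge c\sqrt k$ for all $k$, and $\varepsilon_k=O(k^{-2})$.
\end{enumerate}
The condition $\varepsilon_k=O(k^{-2})$ is automatic when $\{\varepsilon_k\}$ is
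nonincreasing.
\end{proposition}

\begin{proof}
Case (a) is immediate from Theorem~\ref{thm:main}. For (b), we use an inexact
form of the classical monotonicity of proximal residuals (see \cite{Guler}).
For $i\ge2$, complementarity gives $\ip{S^i-S^{i-1}}{X^i-X^{i-1}}\le0$. Hence
\begin{align*}
\norm{R^i}^2-\norm{R^{i-1}}^2
&\le2\ip{R^i-R^{i-1}}{R^i}
\le\frac{2}{\sigma_i}\ip{y^i-y^{i-1}}{\cA(X^i-X^{i-1})}\\
&\le\frac{4M(\varepsilon_i+\varepsilon_{i-1})}{\sigma_i}=O(i^{-5/2}).
\end{align*}
For $k\ge4$, the interval $[k-\sqrt k,k]\subseteq[k/2,k]$ contains at least
$\sqrt k$ integers. By \eqref{sum}, one of them, say $j$, satisfies
$j\sigma_j\norm{R^j}^2\le\Gamma/\sqrt k$, so that $\norm{R^j}^2=O(k^{-2})$.
Passing from $j$ to $k$ takes at most $\sqrt k$ steps, each of which adds at most
$O(k^{-5/2})$. Thus $\norm{R^k}^2=O(k^{-2})$.

Finally, if $\{\varepsilon_k\}$ is nonincreasing, then
$\frac12k^2\varepsilon_k\le\sum_{i\le k}i\varepsilon_i\le E$.
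\end{proof}

The next result shows that the exponent in (a) cannot be lowered, and in
particular that the condition on $\varepsilon_k$ in (b) cannot be dropped.

\begin{proposition}\label{prop:neg}
For every $\alpha\in[0,1)$ there are a strictly feasible instance of \eqref{P},
whose unique solution has rank one, and a run of Algorithm~\ref{alg} with
$\sigma_0=1$ and $\sigma_k=k^\alpha$ for $k\ge1$, such that all hypotheses of
Theorem~\ref{thm:main} hold and $\sup_k k\norm{R^k}=\infty$. For $\alpha=1/2$,
the instance can be taken to be \eqref{ex}.
\end{proposition}

We prove Proposition~\ref{prop:neg} in Appendix~\ref{app}. None of the
preceding results depends on it.

\section{Concluding Remarks}

We have derived the convergence bounds of iPGM from the single inequality
\eqref{key} and the optimality conditions \eqref{kkt}. The global convergence of
STRIDE follows for all nondecreasing step sizes. The rate $O(1/k)$ for the dual
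infeasibility with step sizes of order $\sqrt k$ fails in the generality stated
in \cite{YLCT}, but it holds as long as the tolerance is never loosened from one
iteration to the next.

\appendix
\section{Proof of Proposition~\ref{prop:neg}}\label{app}

Fix an integer $q\ge3$ with $1/(q-1)\le1-\alpha$; for $\alpha=1/2$, take $q=3$.
Let $\cH$ be the compact convex set of Hankel matrices
$X=(z_{i+j})_{i,j=0}^q\succeq0$ with $\operatorname{tr}X=1$ and $z_1=0$. Consider
\[
\min\{z_{2q}\mid X\in\cH,\ z_{2q-1}=0\}.
\]
Here $C=\operatorname{diag}(0,\dots,0,1)$. The system $\cA(X)=b$ consists of
independent equations defining the Hankel structure, together with
$\operatorname{tr}X=1$, $z_1=0$ and $z_{2q-1}=0$. Thus $\cA$ is onto, and
$\norm{\cA(X)-b}=|z_{2q-1}|$ on $\cH$. Conditions \eqref{kkt} hold with
$\Xs=\operatorname{diag}(1,0,\dots,0)$, $\ys=0$ and $\Ss=C$.

For a random variable $\xi$ with mean zero and finite moments, let
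$H(\xi)\in\cH$ be the matrix $(\mathbb{E}\,\xi^{i+j})_{i,j=0}^q$ divided by its
trace. It is positive definite if $\xi$ has a density. Taking $\xi$ standard
normal gives a feasible point $\widetilde X\succ0$.

We first record two inequalities, the first of which shows that $\Xs$ is the
only solution. They come from a chain of $2\times2$ minors, a device familiar
from examples on error bounds for linear matrix inequalities \cite{Sturm}.

\begin{lemma}\label{lem}
Every $X\in\cH$ satisfies
\[
\norm{X-\Xs}\le2q\,z_{2q}^{1/q},\qquad
z_{2q-1}^{2q-2}\le\norm{X-\Xs}\,z_{2q}^{2q-3}.
\]
\end{lemma}

\begin{proof}
By continuity along the segment from $X$ to $\widetilde X$, we may assume
$X\succ0$. The diagonal entries $a_i:=z_{2i}$ lie in $(0,1]$. The $2\times2$
principal minors give $a_i^2\le a_{i-1}a_{i+1}$ and $z_{2i+1}^2\le a_ia_{i+1}$.
In particular, $\log a_i$ is convex in $i$.

For $1\le i\le q$, convexity gives $a_i\le a_0^{1-i/q}a_q^{i/q}\le a_q^{1/q}$.
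Since $z_1=0$, it follows that $|z_r|\le a_q^{1/q}$ for all $r\ge1$. Moreover,
$1-z_0=a_1+\dots+a_q\le qa_q^{1/q}$. Hence
$\norm{X-\Xs}^2\le(2q^2+2q)a_q^{2/q}$, which proves the first inequality.

Convexity also gives $a_{q-1}^{q-1}\le a_1a_q^{q-2}$, so
$z_{2q-1}^{2q-2}\le(a_{q-1}a_q)^{q-1}\le a_1a_q^{2q-3}$. The second inequality
follows because $a_1\le\norm{X-\Xs}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:neg}]
We construct a run, check that its multipliers are bounded, and rule out the
rate $O(1/k)$.

\medskip\noindent\textbf{Step A (The run).}
Let $\zeta+1$ be exponentially distributed with mean one. Then
$\mathbb{E}\,\zeta=0$ and $\mathbb{E}\,\zeta^{2q-1}\ge(2q-1)!/\mathrm{e}-1>0$.
Put $t_k:=(kj^2)^{-1/(2q-1)}$ if $k=2^j$ with $j\ge2$, and $t_k:=0$ otherwise.
Let $Y^k:=H(t_k\zeta)$, and let $\varepsilon_k$ be its entry $z_{2q-1}$. The
entries of $Y^k$ are $z_r=t_k^r\,\mathbb{E}\,\zeta^r/\tau_k$, where
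$1\le\tau_k\le1+O(t_k^2)$. Therefore
\begin{equation}\label{Y}
\norm{Y^k-\Xs}=O(t_k^2),\qquad \ip{C}{Y^k}=O(t_k^{2q}),\qquad
\varepsilon_k=\Theta(t_k^{2q-1}).
\end{equation}
Thus $k\varepsilon_k=\Theta(j^{-2})$ for $k=2^j$ with $j\ge2$, and
$\varepsilon_k=0$ otherwise. In particular, $\sum_kk\varepsilon_k<\infty$.

Start from $X^0=\Xs$, and let $X^k$ minimize
$g_k(X):=\ip{C}{X}+\norm{X-X^{k-1}}^2/(2\sigma_k)$ over
\[
\cF_k:=\{X\succeq0\mid\cA(X)=\cA(Y^k)\}=\{X\in\cH\mid z_{2q-1}=\varepsilon_k\}.
\]
This compact set contains a positive definite matrix, namely $Y^k$ if $t_k>0$
and $\widetilde X$ if $t_k=0$. By the Lagrange multiplier theorem under Slater's
condition \cite[Section~28]{Rock70}, there are $y^k$ and $S^k\succeq0$ with
$\nabla g_k(X^k)=\cA^*y^k+S^k$ and $\ip{X^k}{S^k}=0$. Hence \eqref{step} holds.

\medskip\noindent\textbf{Step B (Bounded multipliers).}
Since $X^k\in\cH$ and $\sigma_k\ge1$, both $X^k$ and $R^k$ are bounded. So
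\[
\lambda_{\min}(\widetilde X)\norm{S^k}\le\ip{S^k}{\widetilde X-X^k}
=\ip{C+R^k}{\widetilde X-X^k}+\ip{y^k}{\cA(X^k)-b}
\le O(1)+\varepsilon_k\norm{y^k}.
\]
As $\cA^*$ is injective and $\cA^*y^k=C+R^k-S^k$, we obtain
$\norm{y^k}=O(1+\varepsilon_k\norm{y^k})$. Because $\varepsilon_k\to0$, the
sequence $\{y^k\}$ is bounded.

\medskip\noindent\textbf{Step C (Failure of the rate).}
Suppose that $\norm{R^k}=O(1/k)$, and write $f_k:=\ip{C}{X^k}\ge0$ and
$d_k:=\norm{X^k-\Xs}$. Since $\cA(Y^k)=\cA(X^k)$, we have
$\ip{C+R^k}{Y^k-X^k}=\ip{S^k}{Y^k}\ge0$. Together with \eqref{Y}, this gives
\begin{equation}\label{f}
f_k\le\ip{C}{Y^k}+\norm{R^k}\,\norm{Y^k-X^k}
=O\Bigl(t_k^{2q}+\frac{t_k^2+d_k}{k}\Bigr).
\end{equation}

Now let $k=2^j$ with $j\ge2$. Then $t_{k-1}=0$, so Lemma~\ref{lem} and \eqref{f}
give $d_{k-1}^q=O(f_{k-1})=O(d_{k-1}/k)$. Hence $d_{k-1}=O(k^{-1/(q-1)})$. By the
choice of $q$,
\[
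d_k\le d_{k-1}+k^\alpha\norm{R^k}=O(k^{-1/(q-1)}).
\]
Inserting this bound and $t_k\le k^{-1/(2q-1)}$ into \eqref{f} yields
$f_k=O(k^{-2q/(2q-1)})$. The second inequality of Lemma~\ref{lem} now gives
$(k\varepsilon_k)^{2q-2}\le k^{2q-2}d_kf_k^{2q-3}=O(k^\gamma)$, where
\[
\gamma=2q-2-\frac1{q-1}-\frac{2q(2q-3)}{2q-1}=-\frac1{(q-1)(2q-1)}<0 .
\]
So $k\varepsilon_k$ decays geometrically in $j$, contradicting
$k\varepsilon_k=\Theta(j^{-2})$. Therefore $\sup_kk\norm{R^k}=\infty$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BT}
Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for
linear inverse problems. SIAM J. Imaging Sci. \textbf{2}(1), 183--202 (2009)

\bibitem{GuYang}
Gu, G., Yang, J.: Tight convergence rate in subgradient norm of the proximal
point algorithm. arXiv:2301.03175 (2023)

\bibitem{Guler}
G\"uler, O.: On the convergence of the proximal point algorithm for convex
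minimization. SIAM J. Control Optim. \textbf{29}(2), 403--419 (1991)

\bibitem{JST}
Jiang, K., Sun, D., Toh, K.-C.: An inexact accelerated proximal gradient method
for large scale linearly constrained convex SDP. SIAM J. Optim. \textbf{22}(3),
1042--1064 (2012)

\bibitem{Lasserre}
Lasserre, J.B.: Global optimization with polynomials and the problem of moments.
SIAM J. Optim. \textbf{11}(3), 796--817 (2001)

\bibitem{LLM}
Liu, Y.-F., Liu, X., Ma, S.: On the non-ergodic convergence rate of an inexact
augmented Lagrangian framework for composite convex programming.
arXiv:1603.05738 (2016)

\bibitem{Rock70}
Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)

\bibitem{Rock76}
Rockafellar, R.T.: Augmented Lagrangians and applications of the proximal point
algorithm in convex programming. Math. Oper. Res. \textbf{1}(2), 97--116 (1976)

\bibitem{Sturm}
Sturm, J.F.: Error bounds for linear matrix inequalities. SIAM J. Optim.
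\textbf{10}(4), 1228--1248 (2000)

\bibitem{YLCT}
Yang, H., Liang, L., Carlone, L., Toh, K.-C.: An inexact projected gradient
method with rounding and lifting by nonlinear programming for solving rank-one
semidefinite relaxation of polynomial optimization. Math. Program. \textbf{201},
409--472 (2023). arXiv:2105.14033

\bibitem{YangToh}
Yang, L., Toh, K.-C.: Bregman proximal point algorithm revisited: a new inexact
version and its inertial variant. arXiv:2105.10370 (2021)
\end{thebibliography}

\end{document}
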